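# FLAT REWARDS MAKE ADAPTIVE CONTROLLERS: MINIMAX-ROBUST POLICIES FROM ONE ROLLOUT PER UPDATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness-aware reinforcement learning seeks robustness through flat reward maxima, but existing theory does not determine how robust the learned policies are. We show that flatness turns a policy with memory into an adaptive controller. The flattest optimal policy estimates the model error during each episode, by regression with its own tangent kernel, and cancels it. Against small errors that enter through the actions and lie in the kernel's ball, it has the least worst-case regret of any policy, and this regret does not accumulate over the horizon. For smooth nonlinear MDPs with finitely many noise outcomes and overparameterized linear policies, we prove that Momentum-SAM (mSAM) with isotropic gradient noise learns this policy in the limit of small radius and step size. It needs one episode of the unmodified environment per update. A weaker guarantee covers any smooth network with a linear head. The episode must be collected at the perturbed parameters: on the usual PPO surrogate, the perturbation has no limiting effect on a linear policy. On a benchmark with horizon $T$, this choice separates constant regret from regret linear or exponential in $T$.

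## 1 INTRODUCTION

Policies trained by reinforcement learning (RL) in a simulator often degrade when the deployed system has different masses, friction or actuators. Robust RL usually responds by changing the training environment, either with an adversary (Tessler et al., 2019) or by randomizing its physics (Peng et al., 2018).

A recent alternative leaves the environment alone and seeks flat maxima of the return (Lee & Yoon, 2025), using sharpness-aware minimization (SAM; Foret et al., 2021). Anonymous (2027) bring Momentum-SAM (mSAM; Becker et al., 2025) to this setting and prove stationarity bounds. They leave open how far parameter flatness carries over to environmental changes, and what role state visitation plays.

Two obstacles stand in the way. 1) Stationarity says little about robustness, since two optimal policies can differ exponentially in their sensitivity to model error. 2) Known implications from flatness to robustness assume a flat policy. They do not show that training finds one, or compare it with the best robust policy. We therefore ask: *Can sharpness-aware training in a single environment produce an optimally robust policy?*

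We show that it can. A parameter perturbation stays fixed for a whole episode, so it resembles a persistent model error. A policy with memory becomes flat by detecting this error and cancelling it. Independent exploration noise gives no such incentive, because its past does not predict its future.

**Contributions.** Our main results are as follows:

- We identify the flattest optimal policy as an online kernel-regression controller. It is minimax optimal among all policies, with the exact leading constant (Theorems 1 and 2).
- We prove that mSAM with perturbed rollouts learns this controller, however fragile the optimal policy it first reaches (Theorem 3 and Corollary 1).
- We establish two limits. Unperturbed rollouts do not produce adaptation (Theorem 4), and the Hessian does not control errors that the actuators cannot reproduce (Proposition 1).

### 1.1 Related Work

Lee & Yoon (2025) derive action robustness from flatness, and Mani et al. (2026) relate SAM to risk aversion. Rolling out perturbed policies is an established practice (Plappert et al., 2018; Bochem et al., 2024). Wang et al. (2026) give conditions under which such updates have limit points robust to perturbations of the policy. These works do not establish optimality against model errors.

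The drift of SAM along a manifold of minimizers is analyzed by Wen et al. (2023) and Bartlett et al. (2023). Our averaging argument follows the approach of Katzenberger (1991) and Li et al. (2022). For random perturbations, Ahn et al. (2024) prove convergence to approximate stationary points of the Hessian trace. We use the structure of control to obtain global optimality and to identify the resulting behavior.

Memory policies trained with domain randomization can adapt at test time (Peng et al., 2018; Chen et al., 2022), and Fujinami et al. (2025; 2026) study policy gradient for randomized linear-quadratic control. There, the varied environments are supplied during training. Kernel regression is also an established *designed* component of adaptive controllers (Chowdhary et al., 2015; Boffi et al., 2022), and Hassibi et al. (1996) prove related energy bounds for adaptive filters. Our gradient-dominance lemma uses the change of variables of Youla et al. (1976), as do Furieri et al. (2020) for linear systems.

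To our knowledge, the new points are that flatness alone selects this controller, that mSAM finds it, and that the outcome depends on which policy collects the data.

## 2 PRELIMINARIES

In this section, we describe 1) the control problem; 2) the model errors; and 3) the policy class.

**Markov Decision Processes (MDPs).** States and actions are Euclidean vectors, with
$$s_{k+1}=F_k(s_k,a_k,\zeta_{k+1}),\qquad 0\le k<T.$$
The noises $\zeta_0,\zeta_1,\dots$ are independent, and $\zeta_0$ determines $s_0$. We minimize the expected sum of costs $\ell_k(s_k,a_k)$, the negative rewards. A policy is a function of the history $(\zeta_{0:k},s_{0:k})$.

Let $Q_k,V_k,\pi_k^*$ be the optimal action-value function, value function and Bellman policy, and put $A_k=Q_k-V_k\ge0$. The regret of an episode is
$$\mathrm{Reg}=\sum_{k<T}A_k(s_k,a_k).$$
By telescoping, its expectation is the excess over the optimal cost $L^*$ (Kakade & Langford, 2002).

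Except in Theorem 1, each $\zeta_k$ has finitely many values. The prefixes $h=\zeta_{0:k}$, $k<T$, are then the nodes of a finite tree, with probabilities $\mu_h>0$. We write $i\prec h$ for proper prefixes and $\gamma$ for a complete path. Optimal play gives a state $\bar s_h$, an action $\bar a_h$ and an *optimal history* at each node. Put $R_h=\nabla_a^2Q_k(\bar s_h,\bar a_h)$ and $R=\operatorname{diag}(\mu_hR_h)$.

**Robustness to Model Errors.** Under a *matched* error $f$, the environment executes and charges for the action $\pi+f$, as in action-robust MDPs (Tessler et al., 2019). Mass and friction errors enter the dynamics of a fully actuated mechanism in this way. We take $f=W\epsilon$, where $W$ is a smooth matrix-valued function of the history and $\epsilon$ is unknown. The *gain* of $\pi$ on a path is
$$G_\gamma(\pi;W)=\limsup_{\delta\to0}\frac{2}{\delta^2}\sup_{\|\epsilon\|\le\delta}\mathrm{Reg}_\gamma(\pi+W\epsilon).\tag{1}$$

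**Policies and Flatness.** We use $\pi_\theta=n_{\theta'}+\Phi\theta''$ with $\theta=(\theta',\theta'')\in\mathbb R^d$. Here $n$ is any smooth network and $\Phi$ is a sufficiently rich feature map. The policy is *linear* if $n$ is absent. It may still be nonlinear in the states.

Let $L(\theta,w)$ be the expected cost when $w_h$ is added to the action at node $h$, and let $L(\theta)=L(\theta,0)$. The SAM objective is $\max_{\|\epsilon\|\le\rho}L(\theta+\epsilon)$. The optimal parameters form the set $\Gamma=\{\theta:L(\theta)=L^*\}$. Let $J_h$ be $\partial_\theta\pi_\theta$ at the optimal history of $h$, and stack these blocks into $J$. The tangent kernel (Jacot et al., 2018) is $N=JJ^\top$.

## 3 METHOD

In this section, we describe two ways to collect data for mSAM and the quantity that distinguishes them.

### 3.1 mSAM with Nominal Rollouts

With $v_0=0$, momentum $\beta\in[0,1)$ and the convention $0/\|0\|=0$, mSAM performs
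$$\epsilon_t=-\rho\frac{v_t}{\|v_t\|},\qquad v_{t+1}=\beta v_t+g_t,\qquad\theta_{t+1}=\theta_t-\eta v_{t+1}.\tag{2}$$
We allow exploration noise $w=c\rho\omega$, where $c\ge0$ and $\omega$ has i.i.d. bounded symmetric entries of unit variance. The vector $g_t$ estimates $\mathbb E_\omega\Psi(\theta_t,\epsilon_t,c\rho\omega)$ for a field $\Psi$.

In PPO+mSAM (Anonymous, 2027), the unperturbed policy collects the data. With exact advantages and no clipping, the gradient of the PPO surrogate (Schulman et al., 2017) is given by
$$\Psi^{\rm nom}(\theta,\epsilon,w)=\sum_h\partial_\theta\pi_{\theta+\epsilon}(h)^\top\,(\nabla_{w_h}L)\big(\theta,\;w+\iota_h[\pi_{\theta+\epsilon}(h)-\pi_\theta(h)]\big).\tag{3}$$
Here $\iota_h$ places a vector in block $h$, and both policies are evaluated on the history generated by $(\theta,w)$. In each summand, the perturbed policy acts only once.

### 3.2 mSAM with Perturbed Rollouts

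The perturbation $\epsilon_t$ is known before any data are collected. We can therefore roll out the perturbed policy itself:
$$\Psi^{\rm pert}(\theta,\epsilon,w)=\nabla_\theta L(\theta+\epsilon,w).\tag{4}$$
Standard SAM would need a second batch to do this.

**Practical Algorithm.** Each iteration 1) forms $\epsilon_t$; 2) runs one episode with $\pi_{\theta_t+\epsilon_t}$; 3) estimates the policy gradient from that episode; and 4) applies Eq. (2).

### 3.3 Discussion

Let $e_h=a_h-\pi_k^*(s_h)$ be the error in the executed action. For $\theta\in\Gamma$, define the *response matrix* $U(\theta)$ by $e=Uw+O(\|w\|^2)$. The Bellman policy has $U=I$, so it pays for a persistent error at every step. For a matrix $\Lambda\succ0$, define
$$(U_\Lambda w)_h=w_h-\Lambda_{h,\prec h}\,\Lambda_{\prec h,\prec h}^{-1}\,w_{\prec h},\tag{5}$$
where $\prec h$ selects the ancestors of $h$. To first order, a policy with $U=U_\Lambda$ plays the Bellman action minus a kernel-regression prediction of the next error, with kernel $\Lambda$.

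## 4 THEORETICAL RESULTS

In this section, we first characterize flat policies and then determine what mSAM learns. Assumptions are in Appendix A and proofs in Appendix B.

**Theorem 1** (Flatness requires adaptation at every radius). *Allow arbitrary noise distributions. Suppose that $F_k$ is injective in the action, $\|W\|\le B$, and, for some $\kappa_\pm>0$,*
$$\kappa_-\|a-\pi_k^*(s)\|^2\le2A_k(s,a)\le\kappa_+\|a-\pi_k^*(s)\|^2.$$
*Let $W_k$ be the value of $W$ at step $k$. Let $\hat\epsilon_k$ be the minimum-norm least-squares fit to the errors observed before step $k$. For every $T$ and $\rho$:*

1. *The policy $\pi_k^*(s_k)-W_k\hat\epsilon_k$ has regret at most $\kappa_+B^2\rho^2/2$ in every episode, whenever $\|\epsilon\|\le\rho$.*
2. *Conversely, suppose $\sup_{\|\epsilon\|\le\rho}\mathbb E\,\mathrm{Reg}(\pi+W\epsilon)\le r$. Then, for $\epsilon$ uniform on the sphere of radius $\rho$,*
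$$\mathbb E\sum_k\big\|\pi_k-\big(\pi_k^*(s_k)-W_k\hat\epsilon_k\big)\big\|^2\le2r/\kappa_-.$$

For a linear policy and $W=\Phi$, the supremum in part 2 is the SAM objective minus $L^*$. For small errors, we obtain an exact characterization without global bounds on $A_k$.

Let $W_h$ be the value of $W$ at the optimal history of $h$. Let $P_h$ project orthogonally onto the span of the rows of $W_i$, $i\prec h$. Define
$$G_\gamma^*(W)=\max_{h\in\gamma}\big\|R_h^{1/2}W_h(I-P_h)\big\|^2\le\max_h\|R_h\|\|W_h\|^2.\tag{6}$$

**Theorem 2** (The flattest policy is minimax optimal). *Under Assumptions 1 and 2:*

1. *On $\Gamma$, we have $\nabla^2L=J^\top U^\top RUJ$. Among points of $\Gamma$ with a given $\theta'$, the minimum Hessian trace is attained exactly when $U=U_N$.*
2. *Every policy, even a discontinuous one, satisfies $G_\gamma(\pi;W)\ge G_\gamma^*(W)$.*
3. *If $\theta\in\Gamma$ and $U(\theta)=U_N$, then $\pi_\theta$ attains this bound for $W=\partial_\theta\pi_\theta$, on all paths simultaneously.*

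The optimal gain is a maximum over time steps, so it does not accumulate with $T$. We next show that training attains it.

Assumption 3 describes gradient noise of scale $\sigma\ge1$ and the resulting covariance $M$ of the momentum direction. Throughout, we suppose that gradient flow on $L$ from $\theta_0$ converges to some $\vartheta_0\in\Gamma$. Proposition 3 verifies this for every $\theta_0$ in a class containing linear-quadratic control. We say that the iterates *follow* a curve $\vartheta$ if, for every $\tau>0$,
$$\theta_{\lfloor(1-\beta)\tau/(\eta\rho^2)\rfloor}\to\vartheta(\tau)\quad\text{in probability as }\rho\to0\text{ and }\eta\sigma^2/\rho^2\to0.\tag{7}$$

**Theorem 3** (mSAM learns an adaptive controller). *Use perturbed rollouts under Assumptions 1–3, with $c>0$ or $M\succ0$. Put*
$$\Lambda=JMJ^\top+c^2I,\qquad S_\Lambda=\operatorname{tr}(RU\Lambda U^\top).$$
*The iterates follow the solution of $\dot\vartheta=-\frac12\operatorname{grad}_\Gamma S_\Lambda$ with $\vartheta(0)=\vartheta_0$. This solution exists for all time, and along it*
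$$\int_0^\infty\|U-U_\Lambda\|^2\,d\tau<\infty.\tag{8}$$
*For a linear policy, $\vartheta(\tau)$ converges exponentially to a point $\theta_\infty\in\Gamma$ with $U(\theta_\infty)=U_\Lambda$.*

**Corollary 1** (Minimax robustness). *In Theorem 3, let $c=0$ and let the gradient noise be rotation invariant.*

1. *For a linear policy, $G_\gamma(\pi_{\theta_\infty};\Phi)=\min_\pi G_\gamma(\pi;\Phi)$ for every $\gamma$.*
2. *Given any error family $W$, use the linear policy with features $(W,\lambda\Phi)$, $\lambda>0$. Its limit has gain at most $G_\gamma^*(W)+O(\lambda^2)$ against $W$.*
3. *For a general network, the excess gain $G_\gamma-G_\gamma^*$ against its current tangent features is square integrable in $\tau$.*

**Remark.** The guarantee transfers to the iterates. In part 1, put $r=\|\theta_t-\theta_\infty\|$. Then $\pi_{\theta_t}$ has regret at most $\frac12G^*_\gamma(\Phi)(\delta+r)^2+O((\delta+r)^3)$ against errors of size $\delta$. Appendix A.2 gives a model-free, single-episode estimator to which the corollary applies.

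**Theorem 4** (Nominal rollouts do not produce adaptation). *Use nominal rollouts under Assumptions 1–3.*

1. *For a linear policy, mSAM follows the same curve as momentum SGD without a perturbation. If $c=0$, this curve stays at $\vartheta_0$. If $c>0$, it converges to a point with $U=I$.*
2. *For a general network, the iterates follow an autonomous flow on $\Gamma$ for as long as it exists. If $c>0$, every equilibrium of this flow has $U=I$.*

Thus adaptation is learned through the change in state visitation that the surrogate omits. Finally, the restriction to matched errors cannot be dropped.

**Proposition 1** (Unmatched errors). *Under Assumptions 1 and 2, replace $F_k$ by $F_k+\delta f_k$, with $f_k$ smooth. Suppose $f_k\notin\operatorname{range}\partial_aF_k$ at an optimal transition between two nodes. Then every $\theta\in\Gamma$ lies on a line in $\Gamma$ along which $\nabla^2L$ is constant, while the second derivative of the expected cost in $\delta$ at zero tends to $+\infty$.*

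## 5 A SOLVABLE BENCHMARK

In this section, we compare the methods analytically.

**Setup.** Take the scalar system $s_{k+1}=2s_k+a_k$, with $s_0=0$, costs $\frac12(2s_k+a_k)^2$ and $T\ge3$. The policy is
$$\pi_k=b+b_k+\sum_{j\le k}K_{kj}s_j,$$
with all parameters initialized at zero. Here $R=I$ and $N=\mathbf 1\mathbf 1^\top+I$. The errors $\Phi\epsilon$ include both a constant actuator offset and transient disturbances.

**Proposition 2.** *The limiting gains against $W=\Phi$ are as in Table 1.*

Table 1: **Gain as a function of the horizon.** All the training methods attain zero nominal cost.

| Method | Exploration | Gain |
|---|---|---|
| Momentum SGD, or mSAM with nominal rollouts | $c=0$ | $\ge4^{T-1}$ |
| Momentum SGD, or mSAM with nominal rollouts | $c>0$ | $T+1$ |
| Any differentiable memoryless policy | – | $\Omega(T/\log T)$ |
| mSAM with perturbed rollouts, REINFORCE | $c>0$ | $\le12+4c^2$ |
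| mSAM with perturbed rollouts, isotropic noise | $c=0$ | $\mathbf 2$ (minimax) |

In the last row, the learned controller is $-2s_k-\frac1{k+1}\sum_{j<k}w_j$. It cancels actuator offsets, although the training environment never had one.

## 6 CONCLUSION

For sufficiently expressive policies with memory, flatness selects an adaptive controller whose prior is the tangent kernel. This controller is minimax optimal against small matched errors, and mSAM learns it when the perturbed policy collects the data.

**Limitations & Future Work.** The training results are asymptotic and assume a finite noise tree that the policy can interpolate. Training time may grow quickly with $T$. In our regime, noise determines the momentum direction, so we do not claim an advantage over independent random perturbations. Theorem 4 omits clipping, importance-weight noise and Adam, and it allows nominal rollouts to change a deep network's kernel. It therefore does not contradict the reported empirical gains of PPO+mSAM.

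# APPENDICES

Appendix A states and illustrates the assumptions. Appendix B contains the proofs. Positive constants $C$ and $\kappa$ may change between lines.

## A ASSUMPTIONS AND ADDITIONAL THEORETICAL RESULTS

### A.1 Assumptions

**Assumption 1** (Regular optimum). *The noises have finite support, $F_k$ and $\ell_k$ are smooth, and $V_k$ is finite. The optimal action is unique at every state reached by optimal play. At each node, $Q_k$ is smooth near $(\bar s_h,\bar a_h)$, $\pi_k^*$ is smooth near $\bar s_h$, $R_h\succ0$, and $\partial_aF_k(\bar s_h,\bar a_h,\zeta)$ is injective for every $\zeta$.*

**Assumption 2** (Overparameterization). *The maps $n$ and $\Phi$ are smooth. By choosing $\theta''$, the values and first state derivatives of $\Phi\theta''$ can be prescribed arbitrarily at all optimal histories.*

Assumption 2 holds for polynomial features of high enough degree, or when $\Phi$ includes a separate affine map at each node.

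**Assumption 3** (Gradient noise). *Let $\mathcal F_t$ be the optimization history. There are a scale $\sigma=\sigma(\rho)\ge1$ and $\mathcal F_{t+1}$-measurable vectors $\xi_t$, independent of $\mathcal F_t$, with a fixed symmetric law of finite variance. Uniformly for $\theta_t$ in compact sets,*
$$\mathbb E[g_t\mid\mathcal F_t]=\mathbb E_\omega\Psi(\theta_t,\epsilon_t,c\rho\omega)+O(\rho^3),$$
$$\mathbb E\big[\|g_t/\sigma-\xi_t\|^2\mid\mathcal F_t\big]\le C\big(\operatorname{dist}(\theta_t,\Gamma)^2+\rho^2\big).$$
*Moreover, $\bar v=\sum_{j\ge0}\beta^j\xi_j\ne0$ almost surely. We set $M=\mathbb E[\bar v\bar v^\top/\|\bar v\|^2]$.*

If $\xi_t$ is rotation invariant, then $M=I/d$.

### A.2 Estimators Satisfying Assumption 3

An exact evaluation of $\mathbb E_\omega\Psi$ plus standard Gaussian noise qualifies, with $\sigma=1$. Two model-free estimators qualify for $\Psi^{\rm pert}$. Let $\hat C$ be the episode's cost plus independent, centered, atomless reward noise $z$ of finite variance. Let $C_\gamma$ be the cost of optimal play on the sampled path.

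**Parameter-space estimator** (Flaxman et al., 2005). Draw $u$ uniformly from the unit sphere, run $\theta_t+\epsilon_t+\rho^2u$, and set $g_t=d\rho^{-2}\hat Cu$. Its mean is the gradient averaged over a ball of radius $\rho^2$, so the bias is $O(\rho^4)$. Take $\sigma=\rho^{-2}$ and $\xi_t=d(C_\gamma+z)u$, which is rotation invariant.

**REINFORCE** (Williams, 1992). Let the policy be linear and $c>0$. Give the entries of $\omega$ the density $\varphi(x)\propto(1-x^2/7)_+^2$, whose score $\psi=-\varphi'/\varphi$ is square integrable. The estimator
$$g_t=(c\rho)^{-1}\hat C\sum_{h\in\gamma}\Phi(h)^\top\psi(\omega_h)$$
is unbiased. Take $\sigma=(c\rho)^{-1}$ and $\xi_t=(C_\gamma+z)\sum_{h\in\gamma}J_h^\top\psi(\omega_h)$.

In both cases, the trajectory is within $O(\operatorname{dist}(\theta_t,\Gamma)+\rho)$ of optimal play, which gives the second bound in Assumption 3. The law of $\xi_t$ is symmetric and atomless, so $\bar v\neq0$ almost surely.

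### A.3 Arbitrary Initialization

**Proposition 3.** *Under Assumptions 1 and 2, suppose the dynamics are affine and the expected cost is a strongly convex function $\mathcal C(a)$ of the node actions. Let the policy be linear, with features affine in the states at each node. Then gradient flow on $L$ converges to a point of $\Gamma$ from every $\theta_0$.*

*Proof.* The actions solve $a=b(\theta)+K(\theta)a$, where $b,K$ are linear in $\theta$ and $K$ is nilpotent. By Assumption 2, any change in $b$ with $K$ fixed is produced by a parameter change of proportional norm. Hence
$$\|\nabla L\|\ge\kappa\|(I-K)^{-\top}\nabla\mathcal C\|\ge\frac{\kappa\sqrt{L-L^*}}{1+\|\theta\|}.$$
In arc length $r$, the flow therefore satisfies $\frac{d}{dr}\sqrt{L-L^*}\le-\kappa/(1+\|\theta_0\|+r)$. The right side is not integrable on $[0,\infty)$, so the trajectory has finite length. Its limit is critical, and the displayed bound places it in $\Gamma$. □

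## B PROOFS

### B.1 Proof of Theorem 1

By injectivity, the history determines the past executed actions, and hence $W_j\epsilon$ for $j<k$. Let $P_k$ project onto the span of the rows of $W_0,\dots,W_{k-1}$. Then $\hat\epsilon_k=P_k\epsilon$. Under the policy in part 1,
$$a_k-\pi_k^*(s_k)=W_k(I-P_k)\epsilon=W_k(P_{k+1}-P_k)\epsilon.$$
The projectors $P_{k+1}-P_k$ are mutually orthogonal, so the squared errors sum to at most $B^2\|\epsilon\|^2$. This proves part 1.

For part 2, step $k$ reveals only independent noise and $W_k\epsilon$, where $W_k$ is determined by the history. By induction, the conditional law of $\epsilon$ at step $k$ is uniform on the slice of the sphere with the observed value of $P_k\epsilon$. Its mean is $\hat\epsilon_k$. Conditional Jensen's inequality gives
$$\mathbb E\|\pi_k+W_k\hat\epsilon_k-\pi_k^*(s_k)\|^2\le\mathbb E\|a_k-\pi_k^*(s_k)\|^2\le2\,\mathbb EA_k/\kappa_-.$$
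Summing over $k$ finishes the proof. □

### B.2 Proof of Theorem 2

**Part 1.** Lemma 1 and the identity $L-L^*=\mathbb E\,\mathrm{Reg}$ give, for $\theta\in\Gamma$,
$$L(\theta+\epsilon,w)-L^*=\tfrac12\|R^{1/2}U(J\epsilon+w)\|^2+O(\|(\epsilon,w)\|^3).\tag{9}$$
This yields the Hessian, whose trace is $S_N$. In the notation of Lemma 1, the points of $\Gamma$ sharing $\theta'$ form $\theta+\mathcal Z$. On this set, $N$ is constant and $U$ takes every value in $I+\mathcal N$. Eq. (11) identifies the minimizers.

**Part 2.** If $\mathrm{Reg}_\gamma(\pi)>0$, the gain is infinite. Otherwise, uniqueness forces $\pi$ to play $\bar a_h$ at every optimal history on $\gamma$. Fix $h\in\gamma$ with $Z_h=W_h(I-P_h)\ne0$, and let $\epsilon$ be a top unit right singular vector of $R_h^{1/2}Z_h$. Then $W_i\epsilon=0$ for $i\prec h$, and $W_h\epsilon=Z_h\epsilon$.

Under the error $\delta W\epsilon$, the episode coincides with optimal play until $h$, where it executes $\bar a_h+\delta Z_h\epsilon$. All advantages are nonnegative, so the regret is at least $\frac12\delta^2\|R_h^{1/2}Z_h\|^2+O(\delta^3)$.

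**Part 3.** For $W=\partial_\theta\pi_\theta$, the errors along the perturbed trajectory are $J\epsilon+O(\|\epsilon\|^2)$. By Lemma 1,
$$G_\gamma(\pi_\theta;W)=\max_{\|\epsilon\|=1}\sum_{h\in\gamma}\|R_h^{1/2}(UJ)_h\epsilon\|^2.\tag{10}$$
Eq. (5) gives $(U_NJ)_h=J_h(I-P_h)=Z_h$. Along a path, the matrices $Z_h$ have mutually orthogonal row spaces. The maximum in Eq. (10) is therefore $G_\gamma^*(W)$. □

### B.3 Proof of Theorem 3 and Corollary 1

Let $P_\Gamma$ be the tangent projector. Lemma 3 applies because $P_\Gamma\nabla^2L=0$ on $\Gamma$. By Eq. (9), its drift is
$$\mathcal D(\theta,M)=\tfrac12P_\Gamma\nabla_\theta\big[\operatorname{tr}(M\nabla_\theta^2L)+c^2\operatorname{tr}\nabla_w^2L\big]=\tfrac12\operatorname{grad}_\Gamma S_\Lambda.$$
Along the flow, $\dot S_\Lambda=-2\|\dot\vartheta\|^2$ and $S_\Lambda\ge0$. The flow thus has finite length on bounded time intervals. Since $\Gamma$ is closed, it exists for all time.

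Assumption 2 bounds $JJ^\top$ below uniformly, so $\Lambda\succeq\lambda_0I$ on $\Gamma$ for some $\lambda_0>0$. Lemma 2 gives
$$\dot S_\Lambda\le-\kappa\,\mathrm{gap},\qquad\mathrm{gap}\ge\kappa\|U-U_\Lambda\|^2.$$
Integration proves Eq. (8).

For a linear policy, $\Lambda$ and $S_\Lambda-\mathrm{gap}$ are constant, so the gap decays exponentially. While it is positive, Lemma 2 also gives $\|\dot\vartheta\|\le-C\frac d{d\tau}\sqrt{\mathrm{gap}}$. If it vanishes, the flow is stationary. Hence $\vartheta$ converges exponentially, and its limit has $U=U_\Lambda$.

In Corollary 1, we have $\Lambda=N/d$, so $U_\Lambda=U_N$. Theorem 2 gives part 1.

For part 2, enlarging the error family cannot decrease the gain, so the gain against $W$ is at most $G_\gamma^*((W,\lambda\Phi))$. For the enlarged features and any matrix $Y$,
$$Z_hZ_h^\top\preceq(J_h-YJ_{\prec h})(J_h-YJ_{\prec h})^\top.$$
Take $Y$ to be the least-squares coefficients for $W$ alone. The right side is then the corresponding matrix for $W$ plus $O(\lambda^2)$.

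For part 3, the proof of Lemma 2 bounds $U$ and $U^{-1}$ along the flow. The bound on $S_\Lambda$ then bounds $J$, and Eq. (11) bounds $U_N$. Thus Eq. (10) gives $G_\gamma-G_\gamma^*\le C\|U-U_N\|$, and Eq. (8) applies. □

### B.4 Proof of Theorem 4

Take $\theta\in\Gamma$ and $w=0$ in Eq. (3), so that all histories are optimal. The second factor in each summand vanishes at $\epsilon=0$. Thus $\partial_\epsilon\Psi^{\rm nom}(\theta,0,0)$ has range in $\operatorname{range}J^\top$, the normal space. The chain rule gives $\Psi^{\rm nom}(\theta,0,w)=\nabla_\theta L(\theta,w)$ everywhere, so Lemma 3 applies.

For $z\in\mathcal Z$, we have $\partial_\theta\pi_{\theta+\epsilon}(h)z=\Phi(h)z''=0$ at every optimal history. Therefore $\langle z,\Psi^{\rm nom}(\theta,\epsilon,0)\rangle=0$ for all $\epsilon$, and
$$\langle z,\mathcal D(\theta,M)\rangle=\tfrac12\langle z,\operatorname{grad}_\Gamma S_{c^2I}\rangle.$$
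If $c>0$, Lemma 2 forces $U=U_{c^2I}=I$ at every equilibrium. This proves part 2.

For a linear policy, $\mathcal Z$ is the whole tangent space, so $\mathcal D=\frac12\operatorname{grad}_\Gamma S_{c^2I}$. Lemma 3 gives the same drift for momentum SGD, whose field is $\nabla_\theta L(\theta,w)$. The drift vanishes if $c=0$. Otherwise, the argument of Appendix B.3 applies with $\Lambda=c^2I$. □

### B.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $h\to h'$ be the given transition. Choose $\nu$ with $\nu^\top\partial_aF_k=0$ and $\nu^\top f_k=1$ there. On first-order state deviations, define
$$\phi(x)=\nu^\top(x_{h'}-\partial_sF_k\,x_h).$$
Fix an action vector $a^0\ne0$. Choose $z\in\mathcal Z$ that adds $a^0\phi$ to the policy's state derivative at $h'$ and leaves the other nodes' derivatives unchanged. Under the original dynamics, $\phi$ vanishes on all deviations. Hence $J$, $U$ and the Hessian are constant on the line $\theta+rz$.

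Under the perturbed dynamics, $\phi(\partial_\delta s)=1$ for every $r$. All first derivatives of states and actions in $\delta$ are therefore affine in $r$, and $\partial_\delta e_{h'}$ has slope $a^0$. Telescoping writes the expected cost as
$$L^*+\mathbb E\sum_kA_k(s_k,a_k)+\mathbb E\sum_k\big[V_{k+1}(F_k+\delta f_k)-V_{k+1}(F_k)\big],$$
with $V_T=0$. At $\delta=0$, the last sum has a second derivative that is affine in $r$. The second derivative of the first sum is at least $\mu_{h'}\|R_{h'}^{1/2}\partial_\delta e_{h'}\|^2$, which grows quadratically. □

*Proof of Proposition 2.* The initialization lies in $\Gamma$, and $e_k=s_{k+1}$. Eq. (10) gives $G=\lambda_{\max}(UNU^\top)$, so
$$\max\{\|U\mathbf 1\|^2,\|U\|^2\}\le G\le\|U\mathbf 1\|^2+\|U\|^2.$$

**Rows 1, 2 and 5.** Initially $U_{T-1,0}=2^{T-1}$, while $U=I$ gives $G=T+1$. Theorem 4 yields the first two rows. The Schur complements of $N$ are $Z_kZ_k^\top=1+1/(k+1)$, so Corollary 1 yields the last row.

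**Row 3.** A memoryless policy of finite gain has $e_k=\Delta_ke_{k-1}+w_k$ to first order. Every product of consecutive $\Delta_k$ is an entry of $U$, and so has magnitude at most $\sqrt G$. With $m=\lfloor\log_4G\rfloor+1$, any $m$ consecutive indices therefore include one with $|\Delta_k|\le2$. For $w=\mathbf 1$, this index has $e_k^2+e_{k-1}^2\ge1/5$. Hence $G\ge\frac1{10}\lfloor(T-1)/m\rfloor$, which implies $G=\Omega(T/\log T)$.

**Row 4.** Here $\bar v=J^\top y$, where the law of $y\in\mathbb R^T$ is invariant under permutations and sign changes of coordinates. Thus
$$JMJ^\top=\mathbb E\big[Nyy^\top N/(y^\top Ny)\big]$$
has one eigenvalue $\lambda_1$ along $\mathbf 1$ and one eigenvalue $\lambda_2$ on $\mathbf 1^\perp$. The variable $X=(\mathbf 1^\top y)^2/\|y\|^2$ has $\mathbb EX=1$ and $\mathbb EX^2\le3$. By Cauchy–Schwarz, $\mathbb E[X/(1+X)]\ge1/4$. Consequently,
$$\lambda_1=\frac{(T+1)^2}{T}\,\mathbb E\frac X{1+X}\ge\frac{T+2}4,\qquad\lambda_2\le\frac1{T-1}\le\frac12.$$
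So $\Lambda$ is proportional to $\mathbf 1\mathbf 1^\top+qI$, where $q=T(\lambda_2+c^2)/(\lambda_1-\lambda_2)\le2+4c^2$. The limiting response is
$$(Uw)_k=w_k-\frac1{k+q}\sum_{j<k}w_j.$$
Hardy's inequality, which bounds the $\ell^2$ norm of the running-average operator by 2, gives $\|U\|\le3$. Also $\|U\mathbf 1\|^2\le\sum_{k\ge0}q^2/(k+q)^2\le1+q$. Hence $G\le12+4c^2$. □

### B.6 Helpful Lemmas

Let $\mathcal N$ be the space of block matrices $X$ with $X_{hi}=0$ unless $i\prec h$. It is closed under multiplication, and any product of $T$ of its elements vanishes. Thus $\Delta\mapsto(I-\Delta)^{-1}$ is a bijection from $\mathcal N$ to $I+\mathcal N$. Let $\mathcal Z$ be the space of directions $z=(0,z'')$ for which $\Phi z''$ vanishes at every optimal history.

**Lemma 1** (Local structure). *The set $\Gamma$ is a closed smooth submanifold with tangent space $\ker J$. For $\theta\in\Gamma$, we have $U=(I-\Delta)^{-1}$ with $\Delta(\theta)\in\mathcal N$. Under $\pi_{\theta+\epsilon}$ and offsets $w$,*
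$$e=U(J\epsilon+w)+O(\|(\epsilon,w)\|^2),\qquad A_k(s_h,a_h)=\tfrac12e_h^\top R_he_h+O(\|(\epsilon,w)\|^3).$$
*Translation by $z\in\mathcal Z$ preserves $\Gamma$ and $J$, and adds $\mathcal Tz$ to $\Delta$, for a fixed linear surjection $\mathcal T:\mathcal Z\to\mathcal N$.*

*Proof.* By uniqueness and induction on depth, $\theta\in\Gamma$ exactly when $\pi_\theta$ equals $\bar a_h$ at every optimal history. These equations have Jacobian $J$, which has full row rank by Assumption 2.

Let $x_h$ be the first-order state deviation. It vanishes at depth zero. For a child $h'$ of $h$, to first order,
$$x_{h'}=(\partial_sF_k+\partial_aF_k\,D\pi_k^*)x_h+\partial_aF_k\,e_h.$$
Hence $x_{\preceq h}=X_he_{\prec h}$, where $X_h$ is independent of $\theta$. It is injective because each $\partial_aF_k$ is. If $K_h$ is the policy's derivative in the states, then
$$e_h=K_hX_he_{\prec h}-D\pi_k^*\,x_h+J_h\epsilon+w_h.$$
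This reads $e=\Delta e+J\epsilon+w$ with $\Delta\in\mathcal N$. The expansion of $A_k$ holds because $A_k$ and $\nabla_aA_k$ vanish at $(s,\pi_k^*(s))$.

Finally, $J$ does not depend on $\theta''$. Directions in $\mathcal Z$ change all the $K_h$ arbitrarily, and injectivity of $X_h$ makes the induced map onto $\mathcal N$ surjective. □

**Lemma 2** (Gradient dominance). *Let $\Lambda\succeq\lambda_0I\succ0$ depend only on $\theta'$. On $\Gamma$,*
$$\mathrm{gap}:=S_\Lambda-\operatorname{tr}(RU_\Lambda\Lambda U_\Lambda^\top)=\operatorname{tr}\big(R(U-U_\Lambda)\Lambda(U-U_\Lambda)^\top\big).\tag{11}$$
*For every $S_0$, there is $\kappa>0$ such that, on $\{S_\Lambda\le S_0\}$, the projection of $\operatorname{grad}_\Gamma S_\Lambda$ onto $\mathcal Z$ has squared norm at least $\kappa\,\mathrm{gap}$.*

*Proof.* Eq. (5) gives $(U_\Lambda\Lambda)_{hi}=0$ for $i\prec h$. Since $U-U_\Lambda\in\mathcal N$ and $R$ is block diagonal, the cross term vanishes. This proves Eq. (11).

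On the sublevel set, $\|U\|_F^2\le S_0/(\lambda_0\lambda_{\min}(R))$. Hence $U^{-1}=\sum_{j<T}(I-U)^j$ is bounded too. Using a fixed right inverse of $\mathcal T$, choose $z\in\mathcal Z$ with
$$\mathcal Tz=U^{-1}(U-U_\Lambda)U^{-1}.$$
Then $\|z\|\le C\sqrt{\mathrm{gap}}$. In direction $z$, the derivative of $U$ is $U(\mathcal Tz)U=U-U_\Lambda$, and that of $\Lambda$ is zero. The derivative of $S_\Lambda$ is therefore $2\,\mathrm{gap}$. Dividing by $\|z\|$ proves the claim. □

**Lemma 3** (Averaging). *Let Assumptions 1–3 hold for a smooth field with $\Psi(\theta,0,w)=\nabla_\theta L(\theta,w)$ and $P_\Gamma\partial_\epsilon\Psi(\theta,0,0)=0$ on $\Gamma$. Define*
$$\mathcal D(\theta,X)=\tfrac12P_\Gamma\Big(\sum_{i,j}X_{ij}\partial_{\epsilon_i}\partial_{\epsilon_j}\Psi+c^2\sum_i\partial_{w_i}^2\Psi\Big)(\theta,0,0),$$
*with sums over scalar coordinates. If the solution of $\dot\vartheta=-\mathcal D(\vartheta,M)$, $\vartheta(0)=\vartheta_0$, exists on $[0,\tau]$, then Eq. (7) holds.*

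*Proof.* Put
$$\alpha=\frac\eta{1-\beta},\quad n=\Big\lfloor\frac\tau{\alpha\rho^2}\Big\rfloor,\quad u_t=\frac{v_t}{\|v_t\|},\quad\bar g_t=\mathbb E[g_t\mid\mathcal F_t].$$
The sequence $y_t=\theta_t-\alpha\beta v_t$ satisfies $y_{t+1}=y_t-\alpha g_t$. In the limit considered, $n\alpha^2\sigma^2\to0$ and $\alpha\sigma=o(\rho^2)$.

**Step 1: Reaching $\Gamma$.** Take a ball containing the unit neighborhoods of the initial gradient-flow trajectory and of $\vartheta([0,\tau])$. Stop when $y_t$ leaves this ball or $\alpha\|v_t\|>1$. Before stopping, $\mathbb E[\|g_t\|^2\mid\mathcal F_t]\le C\sigma^2$. By Minkowski's inequality, $v_t$ has second moment at most $C\sigma^2$ up to and including the stopping time. The second stopping condition therefore occurs by time $n$ with probability $O(n\alpha^2\sigma^2)=o(1)$.

We have $\bar g_t=\nabla L(y_t)+O(\rho+\alpha\|v_t\|)$. For fixed $s$, the martingale part of the first $s/\alpha$ updates has variance $O(s\alpha\sigma^2)$. By the Doob and Gronwall inequalities, $y_t$ tracks gradient flow on this interval. Letting $s\to\infty$ slowly gives deterministic times $t_0$ with $\alpha\rho^2t_0\to0$ and $y_{t_0}\to\vartheta_0$ in probability.

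Choose a small compact neighborhood $\mathcal K$ of $\vartheta([0,\tau])$. The nearest-point projection $\Pi$ onto $\Gamma$ is smooth near $\mathcal K$. By Eq. (9), we may assume that on $\mathcal K$,
$$\langle y-\Pi(y),\nabla L(y)\rangle\ge\kappa\|y-\Pi(y)\|^2.$$
Extend $\Pi$ to a smooth compactly supported map on $\mathbb R^d$. From $t_0$ on, also stop when $y_t\notin\mathcal K$. Let $\chi_t$ indicate that $t$ precedes the stopping time, and let $\nu$ be the minimum of that time and $n$. Write $q_t=\Pi(y_t)$ and $x_t=y_t-q_t$. Sums over $t$ below range over $t_0\le t<n$.

**Step 2: A first bound on the distance.** The function $\|y-\Pi(y)\|^2$ has bounded second derivatives, and its gradient on $\mathcal K$ is $2(y-\Pi(y))$. Since $\omega$ is centered,
$$\bar g_t=\nabla L(y_t)-\rho\,\partial_\epsilon\Psi(y_t,0,0)u_t+O(\rho^2+\alpha\|v_t\|).$$
Set $\phi(y)=\partial_\epsilon\Psi(y,0,0)^\top(y-\Pi(y))$ and $E=\alpha\sum_t\mathbb E[\chi_t\|x_t\|^2]$. Taylor expansion, Young's inequality and summation give
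$$\mathbb E[\chi_{t_0}\|x_\nu\|^2]+\kappa E\le2\alpha\rho\sum_t\mathbb E[\chi_t\langle\phi(y_t),u_t\rangle]+o(1).\tag{12}$$
The $o(1)$ collects the initial squared distance and $O(n\alpha\rho^4+n\alpha^2\sigma^2)$. Since $\|\phi(y_t)\|\le C\|x_t\|$ and $n\alpha\rho^2\le\tau$, the right side is at most $C\sqrt E+o(1)$. Hence $E=O(1)$, and the time average of $\mathbb E[\chi_t\|x_t\|^2]$ is $O(\rho^2)$.

**Step 3: The momentum direction.** Fix a lag $m$. Let $\tilde v_t=\sum_{j<m}\beta^j\xi_{t-1-j}$ and $\tilde u_t=\tilde v_t/\|\tilde v_t\|$. The vector $\tilde u_t$ is centered and independent of $\mathcal F_{t-m}$. Its covariance $M_m$ tends to $M$. The first $m$ terms of the sums below are negligible, and we omit them. We have
$$\frac{v_t}\sigma-\tilde v_t=\sum_{j<m}\beta^j\Big(\frac{g_{t-1-j}}\sigma-\xi_{t-1-j}\Big)+\beta^m\frac{v_{t-m}}\sigma.$$
By Assumption 3 and Step 2, its time-averaged mean square before stopping is at most $o(1)+C\beta^{2m}$. Using $\|u_t-\tilde u_t\|\le2\|v_t/\sigma-\tilde v_t\|/\|\tilde v_t\|$, we obtain
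$$\limsup\frac1n\sum_t\mathbb E[\chi_t\|u_t-\tilde u_t\|^2]\le4\,\mathbb P(\|\tilde v_t\|\le1/m)+Cm^2\beta^{2m}=:\varepsilon_m^2.\tag{13}$$
Here $\varepsilon_m\to0$ as $m\to\infty$, because $\bar v\ne0$ almost surely.

**Step 4: The distance is negligible.** For any Lipschitz function $f$ on $\mathcal K$,
$$\sum_t\mathbb E\|\chi_tf(y_t)-\chi_{t-m}f(y_{t-m})\|\le Cm(n\alpha\sigma+1).\tag{14}$$
Replacing $u_t$ by $\tilde u_t$ in Eq. (12) costs at most $C\varepsilon_m+o(1)$, by Cauchy–Schwarz, Eq. (13) and $E=O(1)$. Shifting $\chi_t\phi(y_t)$ back by $m$ steps costs $o(1)$, by Eq. (14). The resulting expectations are zero. Letting $m\to\infty$ gives
$$E\to0,\qquad\mathbb E[\chi_{t_0}\|x_\nu\|^2]\to0.$$

**Step 5: Motion along $\Gamma$.** Before stopping,
$$q_{t+1}-q_t=-\alpha D\Pi(y_t)g_t+O(\alpha^2\|g_t\|^2).$$
The remainders and the martingale part have partial sums that vanish uniformly in probability, since $n\alpha^2\sigma^2\to0$.

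Expand $D\Pi(y)\Psi(y,\epsilon,w)$ at $(q_t,0,0)$, where $D\Pi=P_\Gamma$. Its value is zero. Its first derivatives in $y$ and $\epsilon$ are $P_\Gamma\nabla^2L=0$ and $P_\Gamma\partial_\epsilon\Psi=0$. Terms linear in $w$ have mean zero. Therefore
$$D\Pi(y_t)\bar g_t=\rho^2\mathcal D(q_t,u_tu_t^\top)+O\big(\|x_t\|^2+\rho\|x_t\|+\rho^3+\alpha\|v_t\|\big).$$
After multiplication by $\alpha\chi_t$, the errors have total expectation $O(E+\sqrt E+\rho+\alpha\sigma/\rho^2)=o(1)$.

Replace $u_t$ by $\tilde u_t$, at cost $C\varepsilon_m+o(1)$. It remains to control
$$\chi_t\big[\mathcal D(q_t,\tilde u_t\tilde u_t^\top)-\mathcal D(q_t,M_m)\big].$$
Shift $(\chi_t,q_t)$ back by $m$ steps using Eq. (14). Since $\mathcal D$ is affine in its matrix argument, the shifted terms are bounded martingale differences along each residue class modulo $m$. By Doob's inequality, their maximal partial sum, multiplied by $\alpha\rho^2$, has expectation $O(\sqrt{m/n})$. Letting $m\to\infty$, we conclude that, uniformly for $t_0\le t\le\nu$ and in probability,
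$$q_t=q_{t_0}-\alpha\rho^2\sum_{j=t_0}^{t-1}\mathcal D(q_j,M)+o(1).$$

Gronwall's inequality and Step 4 now give $y_\nu-\vartheta(\alpha\rho^2(\nu-t_0))\to0$ in probability. Thus $y_\nu\in\mathcal K$ with probability tending to one, and by Step 1 the process has not stopped by time $n$. Finally, $\theta_n-y_n=\alpha\beta v_n\to0$ in probability, which proves Eq. (7). □
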